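# SHORTEST PRODUCTS OF SELF-SCALED BARRIER HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hauser's classification of self-scaled barriers for semidefinite programming rests on the fact that rotations can be composed from positive definite matrices. We determine what this costs. Let $\theta_1,\dots,\theta_n\in[0,\pi]$ be the absolute values of the arguments of the eigenvalues of $O\in\mathcal{SO}(n)$. Over all factorisations $O=M_k\cdots M_1$ into any number of positive definite matrices, the infimum of $\sum_i\|\ln M_i\|$ is $(\sum_j\theta_j(2\pi+\theta_j))^{1/2}$ in the Frobenius norm and $\max_j(\theta_j(2\pi+\theta_j))^{1/2}$ in the spectral norm. For the Schatten norms with $2<p<\infty$ we prove the analogous formula up to a factor of at most $\sqrt3$. For every $p<2$ and $n\ge4$ we show that it is false. We also solve the problem exactly for the Lorentz cone, where the cost can grow linearly with the dimension.

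**Key words.** semidefinite programming, self-scaled barrier functionals, products of positive definite matrices, holonomy, isoperimetric inequality.

**AMS subject classification.** Primary: 15A23, 53C17. Secondary: 15A42, 90C22.

## 1 Introduction

### 1.1 Towards a Quantitative Theory of the Group Generated by Hessians

Hauser [6] proved that every barrier for the positive semidefinite cone that is self-scaled in the sense of Nesterov and Todd [12] is a multiple of $F(X)=-\ln\det X$, up to an additive constant. The decisive step is his Proposition 3.3: the rotations $S^{-1}X^{-1}(XS^2X)^{1/2}$, with $X,S$ positive definite, generate a dense subgroup of $\mathcal{SO}(n)$. He deduces in Corollary 4.3 that the Hessians
$$F''(W):X\mapsto W^{-1}XW^{-1}$$
generate a dense subgroup of the orientation preserving automorphisms of the cone.

We ask how economical this generation can be made. The Riemannian distance from $I$ to $W$ in the metric $F''$ is the Frobenius norm of $\ln W$, and the Thompson distance is its spectral norm. Writing $\|\cdot\|_p$ for the Schatten $p$-norm, we therefore define
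$$L_p(O):=\inf\Big\{\sum_{i=1}^k\|\ln M_i\|_p:\ k\in\mathbb N,\ M_i\text{ positive definite},\ M_k\cdots M_1=O\Big\}.$$

Let $\theta_1\ge\dots\ge\theta_n$ in $[0,\pi]$ be the absolute values of the arguments of the eigenvalues of $O\in\mathcal{SO}(n)$, so that each plane of rotation is counted twice. Put
$$\Phi_p(O):=\Big\|\Big(\sqrt{\theta_j(2\pi+\theta_j)}\Big)_{j=1}^n\Big\|_p .$$
Treating each plane separately gives $L_p\le\Phi_p$. Our main result, Theorem 3.4, is the matching lower bound in the two metrics above:
$$L_2(O)=\Phi_2(O)\quad\text{and}\quad L_\infty(O)=\Phi_\infty(O)\qquad\forall n,\ \forall O\in\mathcal{SO}(n).\tag{1.1}$$
For example, positive definite matrices with product $-I$ always satisfy $\sum\|\ln M_i\|_2\ge\pi\sqrt{3n}$, and for even $n$ the constant is best possible.

Thus nothing is gained by coupling different planes or by borrowing extra dimensions. This depends on both the norm and the cone. For $n\ge4$, the ratio $L_p(O)/\Phi_p(O)$ tends to one as $O\to I$ if and only if $p\ge2$ (Theorem 3.5). On the Lorentz cone the exact answer has a different form, in which the $j$-th largest angle carries the weight $j$ (Theorem 4.3).

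### 1.2 Factorisations and Isoholonomic Problems

It is known that Hauser's closures are unnecessary. Ballantine [2] showed that five positive definite factors suffice for any real matrix of positive determinant. Hauser and Lim [7] used a generation theorem of Koecher to treat all irreducible symmetric cones. These results do not determine how large the factors must be. Abdelgalil and Georgiou [1] construct factorisations plane by plane and observe that more factors allow better conditioning, but they do not prove optimality.

The problem also has a geometric reading. If $T_i=M_i\cdots M_1$ and $T_k=O$, the points $(T_i^TT_i)^{-1}$ form a closed geodesic polygon for the metric $F''$. Its length is $2\sum\|\ln M_i\|_2$, and parallel transport around it is conjugation by $O^{-1}$. Computing $L_2$ is thus an *isoholonomic problem* in the sense of Montgomery [11].

For $n=2$, formula (1.1) amounts to the isoperimetric inequality of the hyperbolic plane; see Boscain and Rossi [3] for the sub-Riemannian geometry of $SL_2$. For general $n$ the form of the extremal curves is known [3, 9]. The difficulty is to find the shortest of the many extremals that reach a given rotation, and we are not aware of an earlier solution for general $n$. The closest results we know concern other spaces. Hörnedal and Sönnerborn [8, 13] obtained sharp bounds for complex projective spaces and Grassmannians, involving $\theta(2\pi-\theta)$. Brockett [4] treated free step-two nilpotent groups, where the weights $j$ already occur.

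### 1.3 Notation and Conventions

Positive definite matrices are real and symmetric. We write
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad P(w)=\begin{pmatrix}0&w^T\\w&0\end{pmatrix}\quad(w\in\mathbb R^m).$$
The *length* of a factorisation is $\ell=\sum\|\ln M_i\|_p$. Suppose $\ell>0$ and the product is $O$. Traversing the $i$-th factor in time $\|\ln M_i\|_p/\ell$ gives a continuous path $T$ on $[0,1]$ with
$$T'=PT,\qquad T(0)=I,\qquad T(1)=O,\qquad\|P(t)\|_p=\ell,\tag{1.2}$$
where $P(t)$ is symmetric and piecewise constant.

## 2 Polygons and Helices

This section provides the constructions and reduces the Frobenius problem to linear algebra. We start with a matrix form of the regular hyperbolic polygon.

**Lemma 2.1.** *For $k\ge5$, every $O\in\mathcal{SO}(n)$ is a product of $k$ positive definite matrices of determinant one such that*
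$$\|\ln M_i\|_p\le\frac{\Phi_p(O)}{k\cos(2\pi/k)}\qquad\forall p\in[1,\infty].$$
*In particular, $L_p(O)\le\Phi_p(O)$.*

*Proof.* By the real normal form of $O$, it suffices to treat $O=e^{-\theta J}$ with $\theta\in[0,\pi]$. Put $a=\pi/k$ and $b=(\pi+\theta)/k<\pi/2$. Define $\sigma\ge0$ by $\cosh\sigma=\cos a/\cos b$, and let $M=e^{\sigma Z}$. The matrix $Me^{bJ}$ has determinant one and trace $2\cos a$. Hence
$$-I=(Me^{bJ})^k=M\,(e^{bJ}Me^{-bJ})\cdots(e^{(k-1)bJ}Me^{-(k-1)bJ})\,e^{kbJ}.$$
Since $e^{kbJ}=-e^{\theta J}$, the $k$ positive definite factors have product $O$. Finally,
$$\sigma^2\le\sinh^2\sigma=\frac{\sin(b-a)\sin(b+a)}{\cos^2b}\le\frac{\theta(2\pi+\theta)}{k^2\cos^2(2\pi/k)}.\qquad\square$$

For the rest of this section, $G$ is either $Gl_n^+(\mathbb R)$ or the connected Lorentz group $\mathcal{SO}_0(1,m)$. Its Lie algebra $\mathfrak g$ is closed under transposition. A *factorisation in $G$* has factors $e^P$ with $P\in\mathfrak g$ symmetric. In the Lorentz case these are the boosts $e^{P(w)}$, and the orthogonal elements of $G$ are the matrices $\mathrm{Diag}(1,O)$ with $O\in\mathcal{SO}(m)$.

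**Definition 2.2.** A *closed helix* is a pair $(A,P)$ in $\mathfrak g$, with $A$ skew-symmetric and $P$ symmetric, such that $e^{A+P}$ is orthogonal. Its *rotation* is $O(A,P):=e^{-A}e^{A+P}$.

The orthogonal matrix $e^{A+P}$ commutes with $A+P$, and hence also with its transpose. Thus, for every closed helix,
$$e^{A+P}\text{ commutes with }A\text{ and with }P.\tag{2.1}$$

**Lemma 2.3.** *Let $(A,P)$ be a closed helix, $p\in[1,\infty]$ and $\varepsilon>0$. Then $O(A,P)$ has a factorisation in $G$ of length at most $\|P\|_p+\varepsilon$.*

*Proof.* The matrix $T_k=e^{-A}(e^{P/k}e^{A/k})^k$ is the product of the factors $e^{-jA/k}e^{P/k}e^{jA/k}$, $j=k,\dots,1$, whose total length is $\|P\|_p$. By the Lie product formula, $O(A,P)T_k^{-1}\to I$. Both polar factors of this remainder lie in $G$ and tend to $I$. It is therefore enough to know that orthogonal elements tending to $I$ have factorisations whose lengths tend to zero.

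For $Gl_n^+(\mathbb R)$ this follows from Lemma 2.1. For the Lorentz group we apply that lemma in each plane of rotation, through the action $X\mapsto MXM^T$ of $SL_2(\mathbb R)$ on symmetric $2\times2$ matrices. This action sends $e^{\theta J}$ to a rotation by $2\theta$. It sends a positive definite matrix with eigenvalues $e^{\pm\sigma}$ to a boost with $|w|=2\sigma$. $\square$

For the converse we use a standard Riemannian approximation. The geodesics that occur in it are known (see e.g. [10]), but they are quickly derived.

**Proposition 2.4.** *Suppose that an orthogonal $O\in G$ has a factorisation in $G$ of Frobenius length $\ell$. Then $O$ is a limit of rotations of closed helices $(A,P)$ with $\|P\|_2\le\ell$.*

*Proof.* Split the velocity of a path in $G$ into its symmetric and skew parts, $T'T^{-1}=P+\Omega$. For $c>0$, the form $\|P\|_2^2+c\|\Omega\|_2^2$ defines a right invariant, hence complete, Riemannian metric on $G$. The distance from $I$ to $O$ is at most $\ell$. By the Hopf–Rinow theorem, these points are joined by a geodesic $T:[0,1]\to G$ with
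$$\|P\|_2^2+c\|\Omega\|_2^2\le\ell^2.$$

Put $\xi=P-c\Omega$. For each $Y\in\mathfrak g$, the inner product of $T'$ with the Killing field $TY$ is constant along the geodesic, and it equals $\operatorname{tr}(T^{-1}\xi TY)$. The trace form is nondegenerate on $\mathfrak g$, so $T^{-1}\xi T$ is constant. Therefore
$$\xi'=[P+\Omega,\xi]=(1+c)[\Omega,P].$$
The right hand side is symmetric. Hence $\Omega$ is constant, $P'=(1+c)[\Omega,P]$, and
$$T(t)=e^{t(1+c)\Omega}\,e^{t(P(0)-c\Omega)}.$$
Setting $t=1$ shows that $(-c\Omega,P(0))$ is a closed helix with rotation $e^{-\Omega}O$. Since $\|\Omega\|_2\le\ell/\sqrt c$, the claim follows as $c\to\infty$. $\square$

## 3 Shortest Products for the Positive Semidefinite Cone

### 3.1 The Frobenius Norm

Fan [5] showed that the real parts of the eigenvalues of a matrix are majorised by the eigenvalues of its Hermitian part. When eigenvalues are repeated, this is not enough for our purpose. The next lemma extracts the missing information from diagonalisability.

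**Lemma 3.1.** *Let $K$ be a diagonalisable complex $n\times n$ matrix with integer eigenvalues $k_1\ge\dots\ge k_n$. Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H=(K+K^*)/2$, and put $\delta_j=h_j-k_j$. Then*
$$\operatorname{tr}H^2-\operatorname{tr}K^2\ge\sum_{j=1}^n\big(\delta_j^2+|\delta_j|\big).$$

*Proof.* Put $D_r=\sum_{j\le r}\delta_j$, so that $D_0=D_n=0$. Summation by parts gives
$$\operatorname{tr}H^2-\operatorname{tr}K^2=\sum_j\delta_j^2+2\sum_{r=1}^{n-1}(k_r-k_{r+1})D_r.\tag{3.1}$$
Let $k_{a+1}=\dots=k_b$ be a maximal run of equal eigenvalues. We claim that
$$\sum_{a<j\le b}\max(\delta_j,0)\le D_b,\qquad\sum_{a<j\le b}\max(-\delta_j,0)\le D_a.\tag{3.2}$$

Subtracting a multiple of $I$ from $K$, we may assume that $k_b=0$. Let $E$ be the sum of the eigenspaces of $K$ with nonpositive eigenvalues. It is $K$-invariant and has dimension $n-a$. The compression of $H$ to $E$ is the Hermitian part of $K|_E$, so its eigenvalues $\mu_1\ge\dots\ge\mu_{n-a}$ sum to $\sum_{j>b}k_j$.

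Cauchy interlacing gives $\mu_i\ge h_{a+i}$ for all $i$. Moreover, $x^*Hx$ vanishes on $\ker K\subset E$. This kernel has dimension $b-a$, because $K$ is diagonalisable. The Courant–Fischer theorem thus gives $\mu_i\ge0$ for $i\le b-a$. Consequently,
$$\sum_{j>b}k_j=\sum_i\mu_i\ge\sum_{a<j\le b}\max(h_j,0)+\sum_{j>b}h_j.$$
Since $\sum_{j>b}(k_j-h_j)=D_b$, this is the first inequality in (3.2). The second is the first one applied to $-K$.

Now add (3.2) over all runs:
$$\sum_j|\delta_j|\le2\sum_{r:\,k_r>k_{r+1}}D_r.$$
Each $D_r$ in this sum is nonnegative by (3.2), and the corresponding gap $k_r-k_{r+1}$ is at least one. The lemma now follows from (3.1). $\square$

**Proposition 3.2.** *Every closed helix $(A,P)$ for $Gl_n^+(\mathbb R)$ satisfies $\|P\|_2\ge\Phi_2(O(A,P))$.*

*Proof.* The space $\mathbb C^n$ is the orthogonal sum of the eigenspaces of $e^{A+P}$. By (2.1), each of them is invariant under $A$ and $P$. Restrict all matrices to the eigenspace with eigenvalue $e^{i\varphi}$, and put
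$$H=\frac{A-i\varphi I}{2\pi i},\qquad K=H+\frac{P}{2\pi i}.$$
Then $H$ is the Hermitian part of $K$. Since $e^{2\pi iK}=I$, the matrix $K$ is diagonalisable with integer eigenvalues. Taking real parts in the expansion of $\operatorname{tr}K^2$ and applying Lemma 3.1, we get
$$\|P\|_2^2=4\pi^2\big(\operatorname{tr}H^2-\operatorname{tr}K^2\big)\ge\sum_j2\pi|\delta_j|\,\big(2\pi+2\pi|\delta_j|\big).$$
On the same subspace, $O(A,P)=e^{-2\pi iH}$ has the eigenvalues $e^{-2\pi i\delta_j}$. Their principal arguments are at most $2\pi|\delta_j|$ in absolute value. Summing over the eigenspaces completes the proof. $\square$

### 3.2 The Spectral Norm

The reduction to helices is not available for the spectral norm. We argue directly, by adding the lengths of two spherical curves.

**Proposition 3.3.** *Every $O\in\mathcal{SO}(n)$ satisfies $L_\infty(O)^2\ge\theta_1(2\pi+\theta_1)$.*

*Proof.* Consider a path (1.2) with $p=\infty$. Choose a real unit vector $v$ that makes the angle $\theta_1$ with $Ov$, and put
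$$x=\tfrac12(T+T^{-T})v,\qquad y=\tfrac12(T-T^{-T})v.$$
Then $x'=Py$ and $|x|^2-|y|^2=\langle Tv,T^{-T}v\rangle=1$. We may thus write $|y|=\sinh\rho$ and $x=u\cosh\rho$, where $\rho\ge0$ is Lipschitz and $|u|=1$. Since $T(0)$ and $T(1)$ are orthogonal,
$$\rho(0)=\rho(1)=0,\qquad u(0)=v,\qquad u(1)=Ov.$$

The bound $|x'|\le\ell|y|$ reads
$$\rho'^2\sinh^2\rho+|u'|^2\cosh^2\rho\le\ell^2\sinh^2\rho.$$
Also, $\rho'=0$ almost everywhere on the set where $\rho=0$. Hence, almost everywhere,
$$|\rho'|\le\ell\quad\text{and}\quad|u'|\le\tanh\rho\,\sqrt{\ell^2-\rho'^2}.$$

Next consider the curve
$$z(t)=\big(\operatorname{sech}\rho\,\cos\pi t,\ \operatorname{sech}\rho\,\sin\pi t,\ \tanh\rho\big).$$
It joins two antipodal points of the unit sphere in $\mathbb R^3$, and its speed is $\operatorname{sech}\rho\,\sqrt{\pi^2+\rho'^2}$. Since $\tanh^2+\operatorname{sech}^2=1$, the Cauchy–Schwarz inequality gives $|u'|+|z'|\le\sqrt{\pi^2+\ell^2}$. Integrating over $[0,1]$, we obtain
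$$\theta_1+\pi\le\sqrt{\pi^2+\ell^2},$$
which is the claim. $\square$

### 3.3 The Exact Cost of a Rotation

**Theorem 3.4.** *For every $n$ and every $O\in\mathcal{SO}(n)$,*
$$L_2(O)^2=\sum_{j=1}^n\theta_j(2\pi+\theta_j),\qquad L_\infty(O)^2=\theta_1(2\pi+\theta_1).$$

*Proof.* Lemma 2.1 gives both upper bounds. The lower bound for $L_2$ follows from Propositions 2.4 and 3.2 and the continuity of $\Phi_2$. The lower bound for $L_\infty$ is Proposition 3.3. $\square$

### 3.4 The Exponent Two Cannot Be Lowered

**Theorem 3.5.**

*i) For $2\le p\le\infty$ and $O\in\mathcal{SO}(n)$,*
$$\sqrt{\frac{2\pi-\theta_1}{2\pi+\theta_1}}\ \Phi_p(O)\le L_p(O)\le\Phi_p(O).$$

*ii) For $1\le p<2$ and $n\ge4$, we have $\liminf_{O\to I}L_p(O)/\Phi_p(O)<1$.*

*Proof.* i) Only the lower bound remains to be shown. Consider a path (1.2). Let $V$ be unitary with $OV=V\,\mathrm{Diag}(e^{i\varphi_j})$ and $\varphi_j\in[0,2\pi)$. Write $TV=QR$, where $Q$ is unitary and $R$ is upper triangular with positive diagonal. The columns of $Q$ then satisfy $q_j(1)=e^{i\varphi_j}q_j(0)$, and
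$$Q^*PQ=Q^*Q'+R'R^{-1}.$$
Hence the skew-Hermitian matrix $Q^*Q'$ has zero diagonal and agrees with $Q^*PQ$ below the diagonal. This gives $q_j^*q_j'=0$ and $|q_j'|\le|Pq_j|$.

We now apply to $q_j$ the inequality of [8], which can be seen as follows. Expand $q_j=\sum_\omega c_\omega e^{i\omega t}$ over $\omega\in\varphi_j+2\pi\mathbb Z$. Then $\sum|c_\omega|^2=1$ and $\sum\omega|c_\omega|^2=0$. Every frequency satisfies $(\omega-\varphi_j)(\omega-\varphi_j+2\pi)\ge0$. Therefore
$$\varphi_j(2\pi-\varphi_j)\le\sum_\omega\omega^2|c_\omega|^2=\int_0^1|q_j'|^2\,dt\le\int_0^1q_j^*P^2q_j\,dt.$$
Up to order, the numbers on the left are the $\theta_j(2\pi-\theta_j)$. Since $p/2\ge1$, the diagonal of $Q^*P^2Q$ has $p/2$-norm at most $\|P\|_p^2=\ell^2$. Minkowski's inequality thus gives $\|(\theta_j(2\pi-\theta_j))_j\|_{p/2}\le\ell^2$, which implies the claim.

ii) By adjoining an identity block, we may assume $n=4$. Fix $\eta>0$. For small $\tau>0$ put $\alpha=\pi+\tau$ and $\beta=3\pi+\eta\tau$, and let
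$$A=\begin{pmatrix}\alpha J&0\\0&\beta J\end{pmatrix},\qquad P=\begin{pmatrix}sZ&cI\\cI&0\end{pmatrix}.$$
The characteristic polynomial of $A+P$ is
$$\lambda^4+(\alpha^2+\beta^2-2c^2-s^2)\lambda^2+(\alpha\beta+c^2)^2-s^2\beta^2.$$
It equals $(\lambda^2+\pi^2)(\lambda^2+9\pi^2)$ if
$$c^4+2\beta(\alpha+\beta)c^2=(\beta^2-\pi^2)(\beta^2-9\pi^2),\qquad s^2=\alpha^2+\beta^2-10\pi^2-2c^2.$$
For small $\tau$ these equations have a positive solution, with $c^2\sim2\pi\eta\tau$ and $s^2\sim2\pi(1+\eta)\tau$ as $\tau\to0$. Then $e^{A+P}=-I$, so $(A,P)$ is a closed helix with rotation $O_\tau=\mathrm{Diag}(e^{-\tau J},e^{-\eta\tau J})$.

The singular values of $P$ are $(\sqrt{s^2+4c^2}\pm s)/2$, each occurring twice. Hence $\|P\|_p\le2^{1/p}\sqrt{s^2+4c^2}$, and Lemma 2.3 yields
$$\limsup_{\tau\to0}\frac{L_p(O_\tau)}{\Phi_p(O_\tau)}\le\frac{\sqrt{1+5\eta}}{(1+\eta^{p/2})^{1/p}}.$$
Because $p/2<1$, the right hand side is less than one for small $\eta$. $\square$

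## 4 Discussion of Implications

The composition $F''(W_k)\circ\dots\circ F''(W_1)$ equals $X\mapsto OXO^T$ exactly when $W_k^{-1}\cdots W_1^{-1}=\pm O$. For $p\in\{2,\infty\}$ and $O\in\mathcal{SO}(n)$, the infimal cost of this automorphism is therefore $\Phi_p(O)$ if $n$ is odd, and $\min\{\Phi_p(O),\Phi_p(-O)\}$ if $n$ is even. We can also count the short steps needed to produce $O$.

**Corollary 4.1.** *Let $p\in\{2,\infty\}$, $\delta>0$, $O\in\mathcal{SO}(n)\setminus\{I\}$ and $N=\lceil\Phi_p(O)/\delta\rceil$. The least number of positive definite factors with $\|\ln M_i\|_p\le\delta$ and product $O$ lies between $N$ and $N+4$. If $N\ge19$, it is $N$ or $N+1$.*

*Proof.* The lower bound follows from Theorem 3.4. For the upper bounds use Lemma 2.1 and $k\cos(2\pi/k)\ge k-2\pi^2/k$. The last expression is at least $k-4$ for $k\ge5$, and at least $k-1$ for $k\ge20$. $\square$

The definition of $L_p$ makes sense for any real matrix of positive determinant.

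**Corollary 4.2.** *For $\det B>0$ and $2\le p\le\infty$,*
$$L_p(B)\le\big\|\ln(BB^T)^{1/2}\big\|_p+\sqrt3\,\pi\,n^{1/p}.$$
*For even $n$, equality holds at $B=-I$.*

*Proof.* Apply Lemma 2.1 to the orthogonal polar factor of $B$. For the equality, Hölder's inequality and Theorem 3.4 give $L_p(-I)\ge n^{1/p-1/2}L_2(-I)=\sqrt3\,\pi n^{1/p}$. $\square$

In the spectral norm, then, every rotation costs at most $\sqrt3\pi$, whatever the dimension. Since the generation theorem holds for all irreducible symmetric cones [7], one might expect such a bound for all of them. The Lorentz cone shows that there is none.

The Hessians of its barrier $-\ln(x_0^2-x_1^2-\dots-x_m^2)$ are the positive multiples of the boosts $e^{P(w)}$, and $\|P(w)\|_\infty=|w|$. For $O\in\mathcal{SO}(m)$ put
$$\Lambda(O):=\inf\Big\{\sum_i|w_i|:\ e^{P(w_k)}\cdots e^{P(w_1)}=\mathrm{Diag}(1,O)\Big\}.$$

**Theorem 4.3.** *Let $\vartheta_1\ge\dots\ge\vartheta_{\lfloor m/2\rfloor}$ in $[0,\pi]$ be the rotation angles of $O\in\mathcal{SO}(m)$, one for each plane. Then*
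$$\Lambda(O)^2=\sum_j\vartheta_j(4\pi j+\vartheta_j).\tag{4.1}$$
*In particular, $\Lambda(-I)=\pi\sqrt{m(m+3)/2}$ for even $m$.*

*Proof.* The right hand side of (4.1) is continuous in $O$, and $\|P(w)\|_2=\sqrt2|w|$. By Proposition 2.4, it suffices for the lower bound to consider a closed helix with $A=\mathrm{Diag}(0,\bar A)$ and $P=P(w)$. We may assume $w\ne0$.

Let $E\subset\mathbb R^m$ be the span of the vectors $\bar A^jw$, $j\ge0$, and let $e_0$ be the first coordinate vector of $\mathbb R^{1+m}$. On the orthogonal complement of $\mathbb Re_0\oplus E$ we have $P=0$, so $O(A,P)$ is the identity there.

Let $B$ be the restriction of $A+P$ to $\mathbb Re_0\oplus E$. The vector $e_0$ is cyclic for $B$, and it is fixed by the orthogonal Lorentz transformation $e^{A+P}$. Hence $e^B=I$. Being diagonalisable and cyclic, $B$ has simple eigenvalues, all in $2\pi i\mathbb Z$.

The eigenvalues of $\bar A|_E$ are also simple. They are $\pm i\alpha_j$ with $0<\alpha_1<\dots<\alpha_r$, and possibly $0$. Let $c_j>0$ be the squared norm of the component of $w$ in the $j$-th plane, and $c_0\ge0$ that of its component in the kernel. Taking a Schur complement gives
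$$\det(\lambda I-B)=\lambda\det(\lambda I-\bar A|_E)\Big(1-\frac{c_0}{\lambda^2}-\sum_{j=1}^r\frac{c_j}{\lambda^2+\alpha_j^2}\Big).$$
If $c_0>0$, then $B$ has a positive real eigenvalue, which is impossible. Hence $c_0=0$ and $\dim E=2r$. The eigenvalues of $B$ are thus $0,\pm i\beta_1,\dots,\pm i\beta_r$, where $0<\beta_1<\dots<\beta_r$ are multiples of $2\pi$. With $z=-\lambda^2$ we get
$$\prod_{j=1}^r\frac{z-\beta_j^2}{z-\alpha_j^2}=1+\sum_{j=1}^r\frac{c_j}{z-\alpha_j^2}.\tag{4.2}$$

The right hand side has a zero to the left of its first pole and one between any two consecutive poles. Therefore $\alpha_j>\beta_j\ge2\pi j$. Put $\delta_j=\alpha_j-\beta_j$. Comparing the coefficients of $1/z$ at infinity gives
$$|w|^2=\sum_jc_j=\sum_j(\alpha_j^2-\beta_j^2)\ge\sum_j\delta_j(4\pi j+\delta_j).$$
On $E$ we have $O(A,P)=e^{-\bar A}$, whose angle in the $j$-th plane is at most $\delta_j$. Arranging these angles in decreasing order can only lower the weighted sum. This proves the lower bound.

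Conversely, let $\vartheta_1,\dots,\vartheta_r$ be the nonzero angles of $O$. Put $\beta_j=2\pi j$ and $\alpha_j=2\pi j+\vartheta_j$. These numbers interlace, so (4.2) defines positive coefficients $c_j$. Choose $\bar A$ with $e^{-\bar A}=O$, having eigenvalues $\pm i\alpha_j$ on the $j$-th plane and vanishing elsewhere. Choose $w$ in the sum of these planes, with components of squared norm $c_j$. Then $B$ has the simple eigenvalues $0,\pm2\pi i,\dots,\pm2\pi ir$. Hence $e^{A+P(w)}=I$, and Lemma 2.3 gives
$$\Lambda(O)^2\le|w|^2=\sum_j\vartheta_j(4\pi j+\vartheta_j).\qquad\square$$

Boosts are positive definite matrices, so Theorem 4.3 also shows that the failure in Theorem 3.5 ii) is unbounded for the trace norm. Take $m=2r$, $\vartheta_j=j^{-2}$, $\tilde O=\mathrm{Diag}(1,O)$ and $h_r=\sum_{j\le r}1/j$. Then
$$L_1(\tilde O)\le2\Lambda(O)\le2\sqrt{5\pi h_r},\qquad\text{whereas}\qquad\Phi_1(\tilde O)\ge2\sqrt{2\pi}\,h_r.$$
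Coupling the planes here saves a factor of order at least $\sqrt{\ln n}$, where $n=2r+1$.

## 5 Concluding Remarks

Theorem 3.4 gives the best possible quantitative form, for rotations, of the generation results in [6], in both the Riemannian metric of the barrier and the Thompson metric. Theorem 4.3 does the same for products of boosts on the Lorentz cone.

We have not decided whether $L_p=\Phi_p$ for all rotations when $2<p<\infty$. Theorem 3.5 leaves a factor of at most $\sqrt3$ there. Nor have we determined the exact optimum for a prescribed number of factors, or the cost of a general rotation on the complex, quaternionic and exceptional cones.
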